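\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{theorem}{section}

\title{Counting Spikes with Symmetric Synapses:\\ A Tight Trade-off between Neurons and Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lynch and Wang showed that $O(\log T)$ deterministic, synchronous spiking neurons can count the spikes in an input of length $T$ and hold the answer from one step after the input ends. We ask what this task costs when the synapses between non-input neurons are symmetric, as in a Hopfield network.

For integer weights of magnitude at most $W$ and unrestricted thresholds, we show that $\Theta(\log T+\sqrt{T/W})$ neurons are necessary and sufficient for both of their problems, ``First Consecutive Spikes Counting (FCSC)'' and ``Total Spikes Counting (TSC)''. Our networks finish in time $1$, and the lower bound holds for any finite time. For TSC, the lower bound persists if the spikes are at least two steps apart, but if they are at least three steps apart, then $O(\log T)$ neurons suffice with $W=6$. The construction also gives $n$-vertex graphs on which synchronous majority dynamics takes $\Omega(n^2)$ rounds to settle, which is optimal.
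\end{abstract}

\section{Introduction}
A circuit that counts has two jobs. It must keep its firing pattern while the input is silent, and it must leave that pattern as soon as a spike arrives. The classical model for the first job is the attractor network with symmetric synapses \cite{Hopfield}. Such a network descends an energy function, and its memories are the places where the descent stops. The same property makes the second job difficult. Under steady input, a symmetric network cannot sustain any cycle of length greater than two \cite{GO}, whereas the low digits of a counter must go around their cycles many times.

Lynch and Wang \cite{LW} studied the tension between holding and changing a count through two problems. FCSC asks for the length of the first burst of input spikes, and TSC asks for the total number of spikes. They solved both in time $1$ with $O(\log T)$ neurons, and proved that time $0$, for all input lengths up to $T$, requires $T$ neurons. Hitron and Parter \cite{HP} gave a counter of the same order of size with logarithmic delay. All of these networks are asymmetric. For example, a neuron in the mod $4$ counter of \cite{LW} excites its successor and is inhibited by it.

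In this paper, we ask how far a symmetric network can count, and whether it can still answer in time $1$. We determine the required number of neurons up to a constant factor, for every input length and every bound on the integer weights. With constant weights, symmetry raises this number from $\Theta(\log T)$ to $\Theta(\sqrt T)$. Logarithmic size is possible exactly when weights of order $T/\log^2T$ are allowed. In no case does waiting longer than one step save more than a constant factor.

The lower bound follows from the classical energy argument \cite{GFP}: $n$ neurons store $O(n^2W)$ units of energy, and each step of a long burst uses some of it. Our main contribution is the matching construction, which can afford only a constant amount of energy per step. It resembles a mechanical clock. Energy stored in large, slow groups of neurons passes through a train of $\log T$ wheels to a fast wheel of constant size. Losing a fixed fraction at each wheel would cost a power of $T$, so we build wheels whose relative losses form a convergent series.

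Section \ref{sec:model} defines the networks, Section \ref{sec:problem} recalls the two problems, and Section \ref{sec:main} states the results.

\subsection{Model}\label{sec:model}
We use the model of \cite{LW}. A network has an input neuron $x$, which has no incoming connections, and $n$ other neurons, some of which are outputs. We call $n$ the number of neurons. Each non-input neuron $z$ has $z^{(0)}=0$, and $z^{(t+1)}=1$ if its \emph{net input at time $t$},
\[
\sum_{z'}w_{z'z}\,z'^{(t)}-b_z,
\]
is positive. Otherwise $z^{(t+1)}=0$. The sum includes $x$ and may include $z$ itself.

The network is \emph{symmetric} if $w_{zz'}=w_{z'z}$ for all non-input neurons $z,z'$. It is \emph{$W$-bounded} if all weights, including self-loops and weights from $x$, are integers in $[-W,W]$. The thresholds $b_z$ are arbitrary real numbers. Logarithms are to base $2$, and $[A]$ is the indicator of a statement $A$. All implied constants are absolute.

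We use two normalizations. First, when the weights are integers, replacing $b_z$ by $\lfloor b_z\rfloor+\frac12$ does not change the dynamics, and makes every net input at least $\frac12$ in magnitude. Second, a construction may start from any fixed state. Indeed, after the first normalization we can replace each initially firing neuron $z$ by $1-z$. This negates the weights between $z$ and the other neurons in both directions and changes some thresholds. It preserves symmetry, the magnitudes of the weights, and the distinctness of output patterns.

\subsection{Problem Statement}\label{sec:problem}
An input of length $T$ is a sequence with $x^{(t)}=0$ for all $t\ge T$. In TSC($T$), let $L_x$ be its number of spikes. In FCSC($T$), let $L_x$ be the length of its first maximal run of consecutive spikes, or $0$ if there are none. A network \emph{solves the problem in time $d$} if there is an injective map $F$ from $\{0,\dots,T\}$ to output patterns such that, on every input of length $T$, the output is $F(L_x)$ at all times $t\ge T+d$.

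An input is \emph{$k$-separated} if the times of any two spikes differ by at least $k$.

\subsection{Main Theorems}\label{sec:main}
Throughout, $T\ge2$ and $W\ge1$ are integers. The first two theorems give the tight bound $\Theta(\log T+\sqrt{T/W})$.

\begin{theorem}\label{thm:upper}
Each of FCSC($T$) and TSC($T$) is solved in time $1$ by a $W$-bounded symmetric network with $O(\log T+\sqrt{T/W})$ neurons and no self-loops.
\end{theorem}

\begin{theorem}\label{thm:lower}
If a $W$-bounded symmetric network with $n$ neurons solves FCSC($T$) or TSC($T$) in any finite time, then $n\ge\log(T+1)$ and $32n^2W>T-2$. For TSC($T$), the second inequality holds even if the network is only required to be correct on $2$-separated inputs.
\end{theorem}

One more silent step between spikes removes the polynomial cost.

\begin{theorem}\label{thm:sep}
A $6$-bounded symmetric network with $O(\log T)$ neurons solves TSC($T$) in time $1$ on $3$-separated inputs.
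\end{theorem}

Our last result is a by-product. In \emph{synchronous majority dynamics}, every vertex of a graph holds an opinion $\pm1$, and in each round adopts the opinion of the majority of its neighbors. The energy argument shows that on $n$ vertices a cycle of length at most two is reached in $O(n^2)$ rounds. The best earlier lower bound that we know is $\Omega(n^2/\log^2n)$, due to Frischknecht, Keller and Wattenhofer \cite{FKW}.

\begin{theorem}\label{thm:maj}
For every sufficiently large $n$, there are a simple graph on $n$ vertices and initial opinions for which synchronous majority dynamics meets no ties and takes $\Omega(n^2)$ rounds to reach a cycle of length at most two.
\end{theorem}

\section{Counting Separated Spikes}\label{sec:register}
We begin with a symmetric \emph{register} that can be incremented once every three steps. It proves Theorem \ref{thm:sep}, and three copies of it will hold the output in Theorem \ref{thm:upper}.

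\subsection{Register Network}
Let $k=\lceil\log(T+1)\rceil$. For $0\le N<2^k$, define $\gamma(N)=(y_0,\dots,y_k)$ by letting $y_0=[N\text{ is even}]$ and letting $y_1,\dots,y_k$ be the digits of the reflected Gray code $N\oplus\lfloor N/2\rfloor$, least significant first. Here $\oplus$ is bitwise addition modulo $2$. The map $\gamma$ is injective. For $N+1<2^k$, one obtains $\gamma(N+1)$ by flipping $y_0$ and the digit that follows the first $1$ of $\gamma(N)$ \cite[Section 7.2.1.1, Algorithm G]{Knuth}.

For $0\le i\le k$ and $v\in\{0,1\}$, \emph{pattern $(i,v)$} consists of the requirement $y_i=1-v$ and, if $i\ge1$, the requirements $y_{i-1}=1$ and $y_0=\dots=y_{i-2}=0$. A word matches at most two patterns. To pass from $\gamma(N)$ to $\gamma(N+1)$, we set $y_i$ to $v$ for each matched pattern $(i,v)$.

The register has \emph{latches} $y_i$, \emph{readers} $s_{i,v}$ and \emph{writers} $q_{\theta,i,v}$, where $\theta$ ranges over a finite set of \emph{layers}. All connections below have the same weight in both directions.
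\begin{itemize}
\item Each latch has a self-loop of weight $5$.
\item Reader $s_{i,v}$ is joined with weight $1$ to each latch that its pattern requires to be $1$, and with weight $-1$ to each latch that its pattern requires to be $0$.
\item Writer $q_{\theta,i,v}$ is joined to $s_{i,v}$ with weight $6$ and to $y_i$ with weight $5(2v-1)$.
\end{itemize}
Every writer in layer $\theta$ also receives an external \emph{drive} $\delta_\theta$, which at each time is a nonpositive integer. We choose the thresholds so that the net inputs are
\begin{align*}
y_i:&\quad 5y_i+5\sum_\theta(q_{\theta,i,1}-q_{\theta,i,0})+(\text{input from the readers})-\tfrac52,\\
s_{i,v}:&\quad \tfrac12-(\text{number of violated requirements of pattern }(i,v))+6\sum_\theta q_{\theta,i,v},\\
q_{\theta,i,v}:&\quad 6(s_{i,v}-1)+5[y_i=v]+\delta_\theta+\tfrac12 .
\end{align*}
Initially the latches hold $\gamma(0)$, exactly the matching readers fire, and no writer fires.

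\begin{lemma}\label{lem:register}
Let $\mathcal T$ be a set of at most $T$ nonnegative times, any two of which differ by at least $3$. Put $N(t)=|\{\tau\in\mathcal T:\tau\le t-2\}|$. Consider the following conditions at time $\tau$.
\begin{itemize}
\item[(D1)] Exactly one drive is zero if $\tau\in\mathcal T$, and none is zero otherwise.
\item[(D2)] If $\tau-2\in\mathcal T$, every drive is at most $-6$.
\end{itemize}
If they hold at all times $\tau<t$, then at time $t$:
\begin{enumerate}
\item the latches hold $\gamma(N(t))$;
\item the firing readers are those whose patterns match $\gamma(N(t-1))$;
\item $q_{\theta,i,v}$ fires if and only if $s_{i,v}=1$ and $\delta_\theta=0$ at time $t-1$.
\end{enumerate}
In particular, at most two writers fire at time $t$, and none fires unless $t-1\in\mathcal T$.
\end{lemma}

\begin{proof}
The initial state gives the case $t=0$, where item 3 is read as saying that no writer fires. Assume the statements up to time $t$. If $t-1\in\mathcal T$, then $t-2,t-3\notin\mathcal T$, so $N(t-2)=N(t)$. In that case the writers firing at time $t$ lie in one layer and correspond exactly to the patterns matched by $\gamma(N(t))$.

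\textbf{Latches:} The input from the readers lies in $[-2,2]$. So a latch keeps its value if none of its writers fires, and takes the value $v$ if its only firing writer is some $q_{\theta,i,v}$. The latches therefore advance by one code word exactly when $t-1\in\mathcal T$. They hold $\gamma(N(t+1))$ at time $t+1$.

\textbf{Readers:} A reader matching $\gamma(N(t))$ has positive net input. Any other reader has a violated requirement and no firing writer, so its net input is negative.

\textbf{Writers:} If $s_{i,v}=0$, the net input is at most $-\frac12$. If $s_{i,v}=1$ and $y_i\ne v$, it is positive exactly when $\delta_\theta=0$. If $s_{i,v}=1$ and $y_i=v$, then $y_i$ changed between times $t-1$ and $t$, so $t-2\in\mathcal T$. By (D2), the drive is nonzero and the net input is at most $-\frac12$.
\end{proof}

\subsection{Wrap up}
\begin{proof}[Proof of Theorem \ref{thm:sep}]
Use one layer with drive $6(x-1)$, and let the latches be the outputs. The network is $6$-bounded and has $5(k+1)$ neurons. On a $3$-separated input, (D1) and (D2) hold with $\mathcal T$ the set of spike times. By Lemma \ref{lem:register}, the output is $\gamma(L_x)$ from time $T+1$ on.
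\end{proof}

\section{A Symmetric Motor}\label{sec:motor}
For arbitrary inputs, we will deal the spikes in turn to three registers. This requires a subnetwork that keeps cycling under steady input. In this section we build the \emph{motor} that powers it. The motor has no input. It has $O(K)$ neurons and weights of size $O(2^K)$, and it runs for $\Theta(2^K)$ steps.

\subsection{Wheels and Their Schedule}
Fix $K\ge1$. The motor consists of \emph{wheels} $0,\dots,K$. Wheel $\ell$ has eight neurons, in the cyclic order
\[
r_{\ell,0},\ u_{\ell,0},\ r_{\ell,1},\ u_{\ell,1},\ r_{\ell,2},\ u_{\ell,2},\ r_{\ell,3},\ u_{\ell,3}.
\]
The second index is always read modulo $4$. A configuration of a wheel is \emph{legal} if its firing set is one neuron or two adjacent neurons. This alternation of one and two firing neurons is borrowed from the mod $4$ counter of \cite{LW}. The $16$ legal configurations form a cycle, and exactly two single flips keep a configuration legal: one forward and one backward.

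The wheel \emph{rests at $j$} when only $r_{\ell,j}$ fires. \emph{Move $j$} takes it from $j$ to $j+1$ by four flips in four consecutive steps:
\[
u_{\ell,j}\text{ on},\qquad r_{\ell,j}\text{ off},\qquad r_{\ell,j+1}\text{ on},\qquad u_{\ell,j}\text{ off}.
\]

We first describe the intended motion, which we call the \emph{schedule}. At time $0$ every wheel rests at $1$. Wheel $\ell$ makes the moves $j=1,\dots,J_\ell-1$, where $J_\ell=2^{K-\ell+1}$, and then rests at $J_\ell$ forever. Move $j$ runs from time $\tau_\ell(j)$ to time $\tau_\ell(j)+4$, where
\[
\tau_0(2i-1)=12(i-1),\qquad \tau_0(2i)=12(i-1)+8,\qquad
\tau_\ell(j)=6\cdot2^\ell(j-1)+4\ell\quad(\ell\ge1).
\]
For $\ell<K$ and $1\le i<J_{\ell+1}$, these formulas give
\[
\tau_\ell(2i-1)+4=\tau_{\ell+1}(i),\qquad \tau_{\ell+1}(i)+4\le\tau_\ell(2i).
\]
Thus wheel $\ell+1$ begins move $i$ as soon as wheel $\ell$ comes to rest at $2i$, and finishes before wheel $\ell$ leaves. Consequently, for those neighboring wheels that exist:
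\begin{itemize}
\item[($*$)] At all times from $\tau_\ell(j)$ to $\tau_\ell(j)+4$, wheel $\ell-1$ rests at $2j$ and wheel $\ell+1$ rests at $\lfloor j/2\rfloor+1$.
\end{itemize}
Wheel $0$ completes its last move at time $t^*=12\cdot2^K-8$. Until then, wheels $0$ and $1$ act as a clock.

\begin{lemma}\label{lem:clock}
There are $48$ distinct patterns $\chi_\theta\in\{0,1\}^{16}$, $\theta\in\mathbb Z_{48}$, such that the scheduled configuration of wheels $0$ and $1$ at time $t$ is $\chi_{\min(t,t^*)\bmod48}$.
\end{lemma}

\begin{proof}
Continue the formulas for $\tau_0$ and $\tau_1$ indefinitely. The two wheels follow this motion until time $t^*$ and then stop. In the continued motion, exactly one neuron flips per step. Any $12$ consecutive steps contain $8$ flips of wheel $0$ and $4$ flips of wheel $1$. A wheel repeats a configuration exactly after a multiple of $16$ flips, so the joint configuration repeats after $48$ steps. An earlier repetition would have to take $16$ or $32$ steps. But in that time wheel $1$ makes between $4$ and $12$ flips.
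\end{proof}

\subsection{Motor Network}
We specify the network through a quadratic energy. Put
\[
\mu_\ell=16\cdot2^{\lfloor\ell/2\rfloor},\qquad g_{-1}=0,\qquad g_\ell=2g_{\ell-1}+8\mu_\ell .
\]
In two moves, wheel $\ell$ will receive energy $g_\ell$ from wheel $\ell+1$, pass $2g_{\ell-1}$ to wheel $\ell-1$, and lose $\mu_\ell$ on each of its eight flips. The losses are small enough that
\begin{equation}\label{eq:g}
g_\ell=128\cdot2^\ell\sum_{i=0}^{\ell}2^{-\lceil i/2\rceil}\le384\cdot2^\ell .
\end{equation}

Let $S_\ell$ be the sum of the eight neurons of wheel $\ell$. We use the \emph{penalties}
\begin{align*}
P_\ell&=(S_\ell-1)(S_\ell-2)+\sum_{\{z,z'\}\text{ nonadjacent in wheel }\ell}zz',\\
I_\ell&=\sum_{j\in\mathbb Z_4}u_{\ell+1,j}\,(S_\ell-r_{\ell,2j})+\sum_{j\in\mathbb Z_4}r_{\ell+1,j}\,u_{\ell,2j}\quad(\ell<K),
\qquad I_K=u_{K,2}.
\end{align*}
They take nonnegative integer values. We have $P_\ell=0$ exactly when wheel $\ell$ is legal, and $I_\ell$ will force neighboring wheels to take turns. Energy is passed between wheels by the terms
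\[
G_\ell=\sum_{j\in\mathbb Z_4}r_{\ell,2j}\,r_{\ell+1,j+1}\quad(0\le\ell<K),\qquad G_{-1}=G_K=0 .
\]

Finally, define $U_\ell$ on the legal configurations of wheel $\ell$. It is $0$ when the wheel rests at $1$, and the four flips of move $j$ change it by
\begin{equation}\label{eq:U}
-\mu_\ell,\qquad -\mu_\ell+g_\ell[j\text{ is even}],\qquad -\mu_\ell-g_{\ell-1},\qquad -\mu_\ell .
\end{equation}
The eight increments of two consecutive moves sum to zero, so $U_\ell$ is well defined on the cycle. Only one of the eight is positive, so $|U_\ell|\le g_\ell$ on legal configurations. Identifying a configuration with its firing set, we extend $U_\ell$ to all configurations by the polynomial
\[
\sum_zU_\ell(\{z\})\,z+\sum_{\{z,z'\}\text{ adjacent}}\big(U_\ell(\{z,z'\})-U_\ell(\{z\})-U_\ell(\{z'\})\big)\,zz' .
\]
In any configuration, a single flip changes this polynomial by at most $7g_\ell$ in magnitude.

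The energy of the motor is
\[
E=\sum_{\ell=0}^K\big(11g_\ell P_\ell+11g_{\ell+1}I_\ell+g_\ell G_\ell+U_\ell\big).
\]
Using $z^2=z$, write $E=\text{const}+\sum_zb_zz-\sum_{\{z,z'\}}w_{zz'}zz'$. These coefficients define a symmetric network without self-loops, in which the net input of $z$ is $E|_{z=0}-E|_{z=1}$. The following lemma gives its firing rule along the schedule.

\begin{lemma}\label{lem:flip}
Take the scheduled state at any time $t$, and let $\Delta$ be the change in $E$ caused by flipping only one neuron $z$, in wheel $\ell$. If the schedule flips $z$ between times $t$ and $t+1$, then $\Delta=-\mu_\ell$. Otherwise $\Delta\ge\mu_\ell$.
\end{lemma}

\begin{proof}
We first check that all penalties vanish in every scheduled state, and also after any single scheduled flip. All wheels are legal, and $I_K=0$ because wheel $K$ makes only move $1$. For $\ell<K$, we have $I_\ell=0$ if wheels $\ell$ and $\ell+1$ both rest. During move $j$ of wheel $\ell+1$, only $r_{\ell,2j}$ fires in wheel $\ell$ by ($*$), so $I_\ell=0$. During move $j$ of wheel $\ell$, wheel $\ell+1$ rests at $i=\lfloor j/2\rfloor+1$. Then $I_\ell=u_{\ell,2i}=0$, since $2i\in\{j+1,j+2\}$.

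\textbf{Case (1): the flip is scheduled.} Suppose it belongs to move $j$. By ($*$), during this move
\[
G_{\ell-1}=r_{\ell,j+1}+r_{\ell,j+3}\quad(\text{if }\ell\ge1),\qquad
G_\ell=r_{\ell,2\lfloor j/2\rfloor}\quad(\text{if }\ell<K).
\]
The four flips therefore change $g_{\ell-1}G_{\ell-1}+g_\ell G_\ell$ by
\[
0,\qquad -g_\ell[j\text{ is even}],\qquad g_{\ell-1},\qquad 0 .
\]
This is also true for $\ell=0$, where $g_{-1}=0$, and for $\ell=K$, where $j=1$. Adding \eqref{eq:U} gives $\Delta=-\mu_\ell$.

\textbf{Case (2): the flip makes a penalty positive.} That penalty is $P_\ell$, $I_{\ell-1}$ or $I_\ell$, so its coefficient is at least $11g_\ell$. No penalty decreases. The other terms change by at most $7g_\ell+2g_\ell+g_{\ell-1}\le10g_\ell$ in magnitude. Hence $\Delta\ge g_\ell\ge\mu_\ell$. This covers every flip that makes the wheel illegal.

\textbf{Case (3): the flip goes backward.} If the wheel is in the middle of a move, the flip undoes its last flip. By ($*$), the neighboring wheels have not changed, so $\Delta=\mu_\ell$ by Case (1). If the wheel rests at $j$, the flip turns on $u_{\ell,j-1}$. This raises $U_\ell$ by $\mu_\ell$, changes no $G$ term and lowers no penalty. So $\Delta\ge\mu_\ell$.

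\textbf{Case (4): the flip goes forward but is not scheduled.} The wheel then rests at some $j$, and $z=u_{\ell,j}$. We show that Case (2) applies.
\begin{itemize}
\item Suppose $j=J_\ell$. If $\ell=K$, the flip makes $I_K$ positive. If $\ell<K$, wheel $\ell+1$ rests at $j/2$, and the term $r_{\ell+1,j/2}\,u_{\ell,j}$ of $I_\ell$ becomes positive.
\item Suppose $j<J_\ell$ and $\ell\ge1$. Then $t<\tau_\ell(j)$. Wheel $\ell-1$ has reached position $\max(1,2j-2)$ but has not completed move $2j-1$. So one of its neurons other than $r_{\ell-1,2j}$ fires, and $I_{\ell-1}$ becomes positive.
\item Suppose $j<J_0$ and $\ell=0$. Wheel $0$ waits only at even positions $j=2i$, at the times $\tau_1(i)\le t<\tau_1(i)+4$. At each of these times $r_{1,i}$ or $u_{1,i}$ fires. In either case, turning on $u_{0,2i}$ makes $I_0$ positive.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:motor}
Start the motor with every wheel resting at $1$.
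\begin{enumerate}
\item If at all times before $t$ each motor neuron receives additional input of magnitude less than $16$, then the motor is in its scheduled state at time $t$.
\item Connections lie within a wheel or between neighboring wheels. Every weight at a neuron of wheel $\ell$ is a multiple of $2^{\lfloor\ell/2\rfloor}$. A weight between wheels $\ell$ and $\ell'$ has magnitude at most $2^{16}\cdot2^{\lfloor\ell/2\rfloor+\lfloor\ell'/2\rfloor}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:flip}, every net input in a scheduled state has magnitude at least $16$, and its sign produces the next scheduled state. The additional input cannot change this sign. Item 1 follows by induction.

By induction, $g_\ell$ is a multiple of $8\mu_\ell$, and hence of $\mu_{\ell+1}$. Each weight at wheel $\ell$ is an integer combination of $\mu_\ell,g_{\ell-1},g_\ell,g_{\ell+1}$, so it is a multiple of $\mu_\ell$. Weights within wheel $\ell$ have magnitude at most $33g_\ell+3g_\ell$. Weights between wheels $\ell$ and $\ell+1$ have magnitude at most $11g_{\ell+1}$. By \eqref{eq:g}, both bounds are below $2^{15}\cdot2^\ell\le2^{16}\cdot2^{2\lfloor\ell/2\rfloor}$.
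\end{proof}

\section{Counting Arbitrary Spikes}
We prove Theorem \ref{thm:upper} in two stages. The first connects the motor to three registers and gives a symmetric network with $O(\log T)$ neurons. The second trades large weights for additional neurons.

\subsection{First Stage: Dispatcher Network}
A finite automaton decides which register receives each spike. It has a state set $Q$, an initial state $a_0$, a transition function $\varphi:Q\times\{0,1\}\to Q$, and disjoint subsets $Q_\rho\subseteq Q$ for $\rho\in\mathbb Z_3$.
\begin{itemize}
\item For TSC, let $Q=\mathbb Z_3$, $a_0=0$, $\varphi(a,\xi)=a+\xi$ and $Q_\rho=\{\rho\}$.
\item For FCSC, let $Q=\mathbb Z_3\cup\{\mathsf{start},\mathsf{done}\}$ and $a_0=\mathsf{start}$. State $\mathsf{start}$ stays fixed on input $0$ and goes to $1$ on input $1$. A state $a\in\mathbb Z_3$ goes to $\mathsf{done}$ on input $0$ and to $a+1$ on input $1$. State $\mathsf{done}$ is absorbing. Let $Q_0=\{\mathsf{start},0\}$, $Q_1=\{1\}$ and $Q_2=\{2\}$.
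\end{itemize}
Put $a_{t+1}=\varphi(a_t,x^{(t)})$ and $\mathcal T_\rho=\{t:x^{(t)}=1,\ a_t\in Q_\rho\}$. Number the spikes to be counted $0,\dots,L_x-1$. In both problems, $\mathcal T_\rho$ consists of the times of those whose number is $\rho$ modulo $3$. So its elements differ by at least $3$. Moreover,
\begin{equation}\label{eq:away}
t-2\in\mathcal T_\rho\quad\text{implies}\quad a_t\notin Q_\rho .
\end{equation}

Take the motor with $K=\lceil\log T\rceil$, so that $t^*\ge T$. Let $h_\theta$ be the Hamming distance from the configuration of wheels $0$ and $1$ to $\chi_\theta$. It is an affine function of these $16$ neurons, with coefficients $\pm1$.

Following Minsky \cite{Minsky}, we represent the automaton by one neuron for each pair of a state and an input symbol. We make $48$ layers of these neurons. Thus the \emph{dispatcher} has neurons $p_{\theta,a,\xi}$ for $\theta\in\mathbb Z_{48}$, $a\in Q$ and $\xi\in\{0,1\}$. Define
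\[
D_{\theta,a}=\sum_{(a',\xi'):\ \varphi(a',\xi')=a}p_{\theta-1,a',\xi'} .
\]
Take three registers, indexed by $\rho\in\mathbb Z_3$, each with layer set $\mathbb Z_{48}$. The drive of layer $\theta$ in register $\rho$ is
\begin{equation}\label{eq:drive}
6\Big(\sum_{a\in Q_\rho}D_{\theta,a}-1\Big)+(x-1).
\end{equation}
The net input of $p_{\theta,a,\xi}$ is
\begin{equation}\label{eq:p}
(D_{\theta,a}-1)+([x=\xi]-1)-14h_\theta+B_{\theta,a,\xi}+\tfrac12 .
\end{equation}
For every connection from a non-input neuron specified by a $D$ or $h$ term, we add the reverse connection with the same weight. The term $B_{\theta,a,\xi}$ denotes the input that $p_{\theta,a,\xi}$ receives through these reverse connections. It comes from layer $\theta+1$, with weight $1$ from dispatcher neurons and weight $6$ from writers. The only other reverse connections enter wheels $0$ and $1$, with weights $\pm14$. The whole network is symmetric.

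Initially the only firing dispatcher neuron is $p_{-1,a_0,0}$. We put $a_{-1}=a_0$ and $x^{(-1)}=0$, which is consistent with $\varphi(a_0,0)=a_0$.

\begin{lemma}\label{lem:dispatch}
On every input of length $T$, the following hold at every time $t$.
\begin{enumerate}
\item The motor is in its scheduled state.
\item Register $\rho$ is in the state described in Lemma \ref{lem:register} for $\mathcal T_\rho$. All firing writers lie in layer $t-1$.
\item If $t\le t^*+1$, exactly one dispatcher neuron fires, namely $p_{t-1,a_{t-1},x^{(t-1)}}$. If $t>t^*+1$, none fires.
\end{enumerate}
\end{lemma}

\begin{proof}
The statements hold at time $0$. Assume them up to time $t$.

\textbf{Motor:} At most one dispatcher neuron fires at each time up to $t$. So each motor neuron receives additional input of magnitude at most $14$, and Theorem \ref{thm:motor} applies.

\textbf{Registers:} By item 3, at any time $\tau\le t$ we have $D_{\theta,a}=1$ if $\tau\le t^*+1$, $\theta\equiv\tau$ and $a=a_\tau$. Otherwise $D_{\theta,a}=0$. The drives \eqref{eq:drive} are therefore nonpositive integers. Since all spikes occur before $t^*$, a drive is zero exactly when $\tau\in\mathcal T_\rho$ and $\theta\equiv\tau$. This gives (D1), and \eqref{eq:away} gives (D2). Lemma \ref{lem:register} now gives item 2 at time $t+1$.

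\textbf{Dispatcher:} The sets $\mathcal T_\rho$ are disjoint, so at most two writers fire at time $t$. They and the firing dispatcher neuron, if any, lie in layer $t-1$. Hence $B\le13$ everywhere, and $B=0$ outside layer $t-2$. By \eqref{eq:p}, no dispatcher neuron with $h_\theta\ge1$ fires at time $t+1$.

If $t\le t^*$, Lemma \ref{lem:clock} leaves only layer $t$. There $h_\theta=B=0$, so \eqref{eq:p} is positive exactly for $a=a_t$ and $\xi=x^{(t)}$.

If $t>t^*$, only layer $t^*$ is left. No writer fires at time $t$, and a firing dispatcher neuron can lie only in layer $t^*$ itself. So $D=B=0$ in that layer, and \eqref{eq:p} is negative.
\end{proof}

The motor is needed only because of the reverse connections. If we delete it and omit $h$ and $B$ from \eqref{eq:p}, the dispatcher runs forever. We then have an asymmetric $6$-bounded network with $O(\log T)$ neurons whose registers behave in the same way.

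\subsection{Second Stage: Weight Reduction}
We replace each neuron by a group of copies that fire together. Two groups of size $c$ have $c^2$ connections between them, which accounts for the square root in Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:copy}
Let $C$ be a power of two. Consider a symmetric network whose weights from $x$ lie in $\{0,\pm1\}$. Suppose each non-input neuron $z$ has an integer $e(z)\ge0$ such that every weight into $z$ is a multiple of $2^{e(z)}$, and $|w_{zz'}|\le C\,2^{e(z)+e(z')}$ for all non-input $z,z'$. Then there is a $W$-bounded symmetric network without self-loops in which each $z$ is replaced by at most $2C(1+2\cdot2^{e(z)}/\sqrt W)$ copies. If the copies start in the state of $z$, they all fire exactly when $z$ does.
\end{lemma}

\begin{proof}
Put $\omega=\lfloor\frac12\log W\rfloor$ and $c_z=2C\cdot2^{\max(0,e(z)-\omega)}$. This is a power of two, is at least $2$, and satisfies the stated bound. Number the copies of $z$ from $0$ to $c_z-1$. Multiply all original weights and thresholds by $2C$, which does not affect the dynamics. Now $c_z$ divides every weight into $z$, and
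\[
|w_{zz'}|\le2C^2\,2^{e(z)+e(z')}\le\tfrac12\,4^\omega c_zc_{z'}\le\tfrac12Wc_zc_{z'} .
\]

Consider each unordered pair $z,z'$, allowing $z=z'$, and name it so that $c_z\le c_{z'}$. The integer $w_{zz'}/c_{z'}$ has magnitude at most $W(c_z-1)$. Write it as $\alpha_1+\dots+\alpha_{c_z-1}$ with integers $|\alpha_j|\le W$, and put $\alpha_0=0$. Join copy $i$ of $z$ and copy $i'$ of $z'$, in both directions, with weight $\alpha_{i\oplus(i'\bmod c_z)}$. When $z=z'$, this rule is symmetric in $i,i'$ and creates no self-loop.

Each copy of $z'$ receives total weight $w_{zz'}/c_{z'}$ from the copies of $z$. Each copy of $z$ receives total weight $w_{zz'}/c_z$ from the copies of $z'$. Give each copy of $z$ the threshold $b_z/c_z$ and the input weight $w_{xz}/c_z$, which lies in $\{0,\pm1\}$. As long as all copies agree with their originals, the net input of a copy of $z$ is $1/c_z$ times that of $z$. The claim follows by induction on time.
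\end{proof}

\subsection{Wrap up}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take the network of the first stage, with all latches as outputs. By Lemma \ref{lem:dispatch}, register $\rho$ holds $\gamma(|\mathcal T_\rho|)$ from time $T+1$ on. The three numbers $|\mathcal T_\rho|$ depend only on $L_x$, and their sum is $L_x$. The output is therefore an injective function of $L_x$, and the network solves the problem in time $1$.

Let $e(z)=\lfloor\ell/2\rfloor$ for $z$ in wheel $\ell$, and let $e(z)=0$ for the $O(\log T)$ neurons outside the motor. Connections that are not internal to the motor have integer weights of magnitude at most $14$, and meet only neurons with $e(z)=0$. The weights from $x$ lie in $\{0,\pm1\}$. By Theorem \ref{thm:motor}, Lemma \ref{lem:copy} applies with $C=2^{16}$. The resulting number of neurons is
\[
O(\log T)+\sum_{\ell=0}^KO\big(1+2^{\ell/2}/\sqrt W\big)=O\big(\log T+\sqrt{T/W}\big).
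\]
Take one copy of each latch as an output, and use the normalizations of Section \ref{sec:model} to make the initial state zero.
\end{proof}

Like the networks of \cite{LW}, this network converges early: on an input of length $T'\le T$, its output is final from time $T'+1$ on. The result on majority dynamics uses the motor alone.

\begin{proof}[Proof of Theorem \ref{thm:maj}]
Apply Lemma \ref{lem:copy} to the motor with $W=1$. We obtain a symmetric network with $\nu=O(2^{K/2})$ neurons, weights in $\{0,\pm1\}$ and no self-loops. By Lemma \ref{lem:clock}, its states at times $t$ and $t+2$ differ for all $t\le t^*-2$. We may take its thresholds to be half-integers of magnitude less than $\nu$. Put $\sigma_z=2z-1$ and $\kappa_z=\sum_{z'}w_{z'z}-2b_z$. Then $\kappa_z$ is an integer with $|\kappa_z|\le3\nu$, and twice the net input of $z$ is the nonzero number
\begin{equation}\label{eq:spin}
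\sum_{z'}w_{z'z}\sigma_{z'}+\kappa_z .
\end{equation}

Create vertices $z^+$ and $z^-$ with opinions $\sigma_z$ and $-\sigma_z$. If $w_{zz'}=1$, add the edges $z^+z'^+$ and $z^-z'^-$. If $w_{zz'}=-1$, add $z^+z'^-$ and $z^-z'^+$. Add two cliques of size $3\nu$, one of each opinion. Join $z^+$ to $|\kappa_z|$ vertices of the clique whose opinion is the sign of $\kappa_z$, and join $z^-$ to $|\kappa_z|$ vertices of the other clique.

A clique vertex has at most $\nu$ outside neighbors, so the cliques never change. The opinions of the neighbors of $z^\pm$ sum to $\pm$\eqref{eq:spin}. Thus the graph simulates the network without ties. Choose $K$ as large as possible with $8\nu\le n$, and put the remaining vertices into one of the cliques. Then $t^*=\Omega(n^2)$.
\end{proof}

\section{Neuron Lower Bound for FCSC and TSC}
We use the energy function of Goles, Fogelman-Souli\'e and Pellegrin \cite{GFP}. The role of inputs of period two was identified by \v S\'ima and Wiedermann \cite{SW}. We include the argument in order to obtain the stated bound in the present model.

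\begin{proof}[Proof of Theorem \ref{thm:lower}]
The $T+1$ output patterns are distinct, so $n\ge\log(T+1)$.

We may assume that the thresholds are half-integers of magnitude at most $(n+1)W+\frac12$. Let $A$ be the symmetric matrix of weights between non-input neurons, $w_x$ the vector of input weights and $b$ the vector of thresholds. Run the network on an infinite input satisfying $x^{(t+2)}=x^{(t)}$. Write $Z_t\in\{0,1\}^n$ for its state and $\beta_t=b-w_xx^{(t)}$, so that the vector of net inputs is $AZ_t-\beta_t$. Define
\[
H_t=-\langle Z_t,AZ_{t+1}\rangle+\langle\beta_t,Z_{t+1}\rangle+\langle\beta_{t+1},Z_t\rangle .
\]
Each entry of $\beta_t$ has magnitude at most $\frac72nW$, so $|H_t|\le8n^2W$. Since $A$ is symmetric and $\beta_{t+2}=\beta_t$,
\[
H_{t+1}-H_t=-\langle Z_{t+2}-Z_t,\ AZ_{t+1}-\beta_{t+1}\rangle .
\]
In a coordinate where $Z_{t+2}$ and $Z_t$ differ, the two factors have the same sign, and their product is at least $\frac12$. Hence $Z_{t+2}\ne Z_t$ for at most $32n^2W$ values of $t$. Once $Z_{t+2}=Z_t$ holds, it holds at all later times. So it holds for every $t\ge32n^2W$.

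Suppose that $T-2\ge32n^2W$. On the input $111\cdots$ we have $Z_{T-2}=Z_T$. Whether we silence the input from time $T-2$ or from time $T$, the network begins an infinite silence in the same state, and so has the same eventual output. But in both problems the two counts are $T-2$ and $T$. This contradicts injectivity.

For $2$-separated inputs, use $1010\cdots$ and put $j=\lceil T/2\rceil$. Since $2j-2\ge T-2$, we have $Z_{2j-2}=Z_{2j}$. Silencing the input from these two times gives $2$-separated inputs of length $T$ with $j-1$ and $j$ spikes, and the same contradiction follows.
\end{proof}

\section{Discussion and Future Directions}
We have shown that $W$-bounded symmetric networks need $\Theta(\log T+\sqrt{T/W})$ neurons for FCSC and TSC, and that this size is attained in time $1$. The polynomial term pays for stored energy. It is needed when the input is steady or alternates, because such an input supplies no energy of its own. Spikes that are three steps apart can power the counter themselves.

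Several earlier works are close to ours. Symmetric networks with exponentially long transients are classical \cite{GM}. Orponen \cite{Orponen} used a symmetric counter as a clock to drive a simulation of an asymmetric network, and \v S\'ima, Orponen and Antti-Poika \cite{SOA} reduced the size of that simulation to linear. We take the idea of a driving clock from them. Their simulations spend several steps on each simulated step, whereas our network must accept a new input bit at every step. \v S\'ima and Wiedermann \cite{SW} characterized the languages that a fixed symmetric network can recognize on inputs of unbounded length. Our trade-off measures the cost of overcoming their obstruction for a bounded time. The picture of interlocking parts pushed along by a small force goes back to Bennett's clockwork computer \cite{Bennett}. What our motor adds is a running time within a constant factor of the energy bound, with weights that can be split into unit weights. This gives the tight trade-off, and it is also what removes the factor $\log^2n$ from the bound of \cite{FKW}.

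Our networks are not meant as biological models. Their constants are very large, their thresholds are finely tuned, and a neuron may have both excitatory and inhibitory connections. It would be interesting to know how far a symmetric network can count if it must tolerate a fixed relative error in every weight, since the cancellation in Lemma \ref{lem:flip} would then be only approximate.

Another direction lies between Theorems \ref{thm:upper} and \ref{thm:sep}. Suppose that every stretch of steady firing or of alternation in the input has length at most $R$. Can the irregular parts of the input rewind the motor, so that $O(\log T+\sqrt{R/W})$ neurons suffice for TSC?

\begin{thebibliography}{99}
\bibitem{Bennett} C.~H. Bennett. The thermodynamics of computation---a review. \emph{International Journal of Theoretical Physics} 21, 1982.
\bibitem{FKW} S.~Frischknecht, B.~Keller and R.~Wattenhofer. Convergence in (social) influence networks. \emph{DISC}, 2013.
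\bibitem{GFP} E.~Goles, F.~Fogelman-Souli\'e and D.~Pellegrin. Decreasing energy functions as a tool for studying threshold networks. \emph{Discrete Applied Mathematics} 12, 1985.
\bibitem{GM} E.~Goles and S.~Mart\'inez. Exponential transient classes of symmetric neural networks for synchronous and sequential updating. \emph{Complex Systems} 3, 1989.
\bibitem{GO} E.~Goles and J.~Olivos. Periodic behaviour of generalized threshold functions. \emph{Discrete Mathematics} 30, 1980.
\bibitem{HP} Y.~Hitron and M.~Parter. Counting to ten with two fingers: compressed counting with spiking neurons. arXiv:1902.10369, 2019.
\bibitem{Hopfield} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proceedings of the National Academy of Sciences} 79, 1982.
\bibitem{Knuth} D.~E. Knuth. \emph{The Art of Computer Programming}, Volume 4A. Addison-Wesley, 2011.
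\bibitem{LW} N.~Lynch and M.~B. Wang. Integrating temporal information to spatial information in a neural circuit. arXiv:1903.01217, 2019.
\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Orponen} P.~Orponen. The computational power of discrete Hopfield nets with hidden units. \emph{Neural Computation} 8, 1996.
\bibitem{SOA} J.~\v S\'ima, P.~Orponen and T.~Antti-Poika. On the computational complexity of binary and analog symmetric Hopfield nets. \emph{Neural Computation} 12, 2000.
\bibitem{SW} J.~\v S\'ima and J.~Wiedermann. Theory of neuromata. \emph{Journal of the ACM} 45, 1998.
\end{thebibliography}

\end{document}
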